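\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bt}{\bm\theta}
\newcommand{\bv}{\bm\vartheta}
\newcommand{\bc}{\bm\chi}
\newcommand{\jet}{\mathsf j}
\newcommand{\yr}{y_{\rm r}}
\begin{document}

\title{The Limits of Composite Learning With Analytic Filters Under Nonlinear Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite learning identifies linearly entering parameters exactly under interval excitation (IE). This paper asks which nonlinear parameterizations allow the same. The plants are analytic strict-feedback systems that have a measured state and an equilibrium at the origin and that admit IE. The identifiers combine finite-dimensional, forward complete analytic filters with unlimited memory and computation at clocked or self-triggered sampling instants. For first-order plants, an identifier that converges on every IE trajectory exists if and only if the nonlinearity is a ratio of separable functions. For plants of any order whose equations each contain a linearly parameterized term and a neuron with its own weights and a meromorphic activation bounded on the real line, it exists if and only if all activations are rational. The negative cases include tanh, sine, and Gaussian nonlinearities. In these cases, every rest-to-rest maneuver has arbitrarily small perturbations under which an open set of parameters leaves identical memory. The same criteria govern modular backstepping with bounded-gain identifiers: either all references within a known bound can be tracked exponentially without excitation or nonlinear damping, or no convergence rate can be guaranteed.
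\end{abstract}

\begin{IEEEkeywords}
Adaptive control, composite learning, fundamental limitation, interval excitation, nonlinear parameterization.
\end{IEEEkeywords}

Data memory has removed persistent excitation from much of adaptive control. Concurrent learning \cite{CJ} and composite learning \cite{PY} need only interval excitation (IE), and tracking or regulation can succeed when only some parameter directions are excited \cite{SWWL,KKK}. Shi, Li, Wen, and Pan \cite{SLWP} combined composite learning with modular backstepping \cite{KKKbook} to pursue exponential convergence for strict-feedback systems without high-gain feedback. They named nonlinear parameterization as a subject for further work.

For linear regressions, identifiability suffices for exponentially convergent online estimation \cite{WOBRY}. Less is known for nonlinear ones. Convergence under IE holds for separable regressions satisfying a monotonicity condition \cite{ORA}, and certain exponential nonlinearities can be transformed into separable form \cite{OBCN}. Ratios of linearly parameterized functions have long been recognized as tractable \cite{Bos}. More general parameterizations have been treated under persistent excitation conditions \cite{CAK,Tyu}. For the inner weights of neural networks, the concurrent learning laws of \cite{HPBD} reach a neighborhood of the ideal values.

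These results leave two questions open:
\begin{enumerate}
\item Is a special algebraic structure necessary for exact learning under IE, or would a better use of memory remove the need for it?
\item If it is necessary, what does its absence cost in tracking?
\end{enumerate}
The difficulty is that $\dot{\bx}$ is not measured. The parameters are seen through integrals along a trajectory, and a filter retains only finitely many numbers about the path between two samples. This paper studies both questions for identifiers made of analytic filters and an arbitrary sampled-data algorithm. Its contributions are as follows:
\begin{enumerate}
\item An impossibility theorem is proved for matched uncertainties that are not fractional in the last state, and for neural networks with common transcendental activations in any single equation. It applies near every rest-to-rest maneuver, however exciting.
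\item For these plants, modular backstepping with a bounded-gain identifier is shown to admit no guaranteed tracking rate.
\item A matching design is given for fractional parameterizations. This yields necessary and sufficient conditions for first-order plants and for a class of mismatched plants of arbitrary order (Corollary 1).
\end{enumerate}
The negative results are the main contribution. Their closest conceptual predecessors are the Pitman--Koopman--Darmois theorem on sufficient statistics \cite{Koo} and the nonexistence of finite-dimensional filters for the cubic sensor \cite{HMS}. The proofs use classical accessibility theory \cite{Nag,Kre} and the idea of lifting to a free nilpotent group \cite{RS}. The positive design adapts the finite-update argument of \cite{KKK}.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $\jet y:=(y,\dot y,\dots,y^{(n)})$, and $C$ is a positive constant that may change between occurrences. Analytic means real analytic. Meromorphic means meromorphic on $\mathbb C$, and such a function is transcendental if it is not rational.

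\section{Problem Formulation}

Consider the strict-feedback system
\begin{equation}\label{plant}
\dot x_j=x_{j+1}+f_j(\bx_j,\bt),\quad j=1,\dots,n,\qquad x_{n+1}:=u,\qquad y=x_1,
\end{equation}
where $\bx_j:=(x_1,\dots,x_j)$ and $\bx:=\bx_n$. The signal $\bc:=(\bx,u)$ is measured without noise. A known nonvanishing analytic input gain can be absorbed into $u$. The following assumption holds throughout.

\textit{Assumption 1:} The map $\bm f=(f_1,\dots,f_n)$ is analytic on $\R^n\times\R^N$, and $\bm f(\bm0,\cdot)=\bm0$. The true parameter lies in a known closed ball $\Theta$ of positive radius.

Repeated differentiation of $y$ gives $\bc=J_{\bt}(\jet y)$, where $J_{\bt}$ is an analytic diffeomorphism that depends analytically on $\bt$ and fixes $\bm0$. Hence every $y\in\mathcal C^n$ is the output of exactly one trajectory with continuous input. A \textit{maneuver} of duration $T$ is a function $y^*\in\mathcal C^n[0,\infty)$ with $\jet y^*(0)=\bm0$ and $y^*=0$ on $[T,\infty)$. By Hermite interpolation, small changes of $\jet y$ at the ends of an interval can be realized by adding a small polynomial.

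\textit{Definition 1:} A trajectory is of IE if there are $T,\sigma>0$ such that
\begin{equation}\label{IE}
\int_0^T\|\bm f(\bx(t),\bt')-\bm f(\bx(t),\bt'')\|^2dt\ge\sigma\|\bt'-\bt''\|^2,\qquad\forall\bt',\bt''\in\Theta.
\end{equation}
The plant \textit{admits IE} if some maneuver gives an IE trajectory for some $\bt$ in the interior of $\Theta$.

For linear parameterization, \eqref{IE} is the usual condition. It survives small uniform perturbations of $\bx$, because $\bm f(\cdot,\bt')-\bm f(\cdot,\bt'')$ has local Lipschitz constant at most $C\|\bt'-\bt''\|$. The plant admits IE whenever $\bt\mapsto\bm f(\cdot,\bt)$ is an injective immersion on $\Theta$. Indeed, by compactness, evaluation at finitely many states is then an embedding, and a maneuver through those states is of IE.

\textit{Definition 2:} A function of $(\bx,\bt)$ is \textit{separable} if it is a finite sum of products $b(\bx)a(\bt)$ of analytic functions. The map $\bm f$ is \textit{fractional} if there is a separable scalar function $D\not\equiv0$ such that all components of $D\bm f$ are separable.

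\textit{Definition 3:} An \textit{identifier} operates as follows. At sampling instants $0=t_0<t_1<\cdots$, it appends the left limits of its filter state $\bz$ and of $\bc$ to a \textit{record}; at $t_0$ it records $\bx(0)$. As an arbitrary function of the whole record, it then selects $t_{k+1}\in(t_k,\infty]$, an initial value $\bz(t_k)$, and a system
\begin{equation}\label{filter}
\dot\bz=F_k(\bz,\bc),\qquad\hat\bt=H_k(t,\bz,\bx),\qquad t\in[t_k,t_{k+1}).
\end{equation}
Here $\bz$ ranges over an open set $\mathcal Z_k$ of any finite dimension, $F_k$ is analytic on $\mathcal Z_k\times\R^{n+1}$, and $H_k$ is arbitrary. For every piecewise continuous signal $\bc$, each filter must be forward complete in $\mathcal Z_k$, and the sampling instants must not accumulate.

\textit{Remark 1:} The class allows linear filters, excitation matrices, clocked selection of the most exciting window as in \cite{SLWP}, growing history stacks, and exact global optimization over all samples. Filters may be enlarged and redesigned at each sample, and $\bz$ may contain a clock. State-triggered events, continuous delay lines, and nonanalytic continuous-time elements such as projection are not covered, and nothing is claimed about them. Some restriction is unavoidable, since an exact differentiator \cite{Lev} would supply samples of $\bm f(\bx,\bt)$ itself.

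An identifier is said to \textit{learn under IE} if $\hat\bt(t)\to\bt$ for every $\bt\in\Theta$ and every bounded IE trajectory on $[0,\infty)$. The objective is to decide when such an identifier exists.

\section{Modular Backstepping Control Design}

Fix $c_{\rm r}>0$. A reference $\yr\in\mathcal C^{n-1}$ is \textit{admissible} if $\yr^{(n)}$ is piecewise continuous and $\|\jet\yr\|\le c_{\rm r}$. Choose any gains $k_j>0$, and put $v_0=e_0=0$ and $e_j:=x_j-v_{j-1}-\yr^{(j-1)}$. For \eqref{plant}, the undamped control law of \cite{SLWP} becomes
\begin{equation}\label{law}
\begin{split}
v_j={}&-k_je_j-e_{j-1}-f_j(\bx_j,\hat\bt)\\
&+\sum_{l=1}^{j-1}\Big[\frac{\partial v_{j-1}}{\partial x_l}\big(x_{l+1}+f_l(\bx_l,\hat\bt)\big)+\frac{\partial v_{j-1}}{\partial\hat\bt^{(l-1)}}\hat\bt^{(l)}+\frac{\partial v_{j-1}}{\partial\yr^{(l-1)}}\yr^{(l)}\Big],\qquad u=v_n+\yr^{(n)}.
\end{split}
\end{equation}
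Derivatives of $\hat\bt$ are taken between sampling instants. Write $\hat\Theta:=(\hat\bt,\dots,\hat\bt^{(n-1)})$ and $\bm e:=(e_1,\dots,e_n)$. Let $\Lambda$ be tridiagonal with diagonal entries $-k_j$, superdiagonal entries $1$, and subdiagonal entries $-1$. Induction on $j$ gives three properties:
\begin{itemize}
\item[P1)] $e_j-x_j$ is a smooth function of $(\bx_{j-1},\hat\bt,\dots,\hat\bt^{(j-2)})$ plus a constant linear combination of $\yr,\dots,\yr^{(j-1)}$.
\item[P2)] $u=\alpha(\bx,\hat\Theta)+\Pi(d/dt)\yr$, where $\alpha$ is smooth, $\alpha(\bm0,\cdot)=0$, and $\Pi(s)=\det(sI-\Lambda)$ is Hurwitz.
\item[P3)] $\dot{\bm e}=\Lambda\bm e$ while $\bm f(\bx,\hat\bt)=\bm f(\bx,\bt)$.
\end{itemize}
In P2, the coefficients of the reference do not depend on $\bm f$, so $\Pi$ can be read from the case $\bm f=\bm0$.

The next definition prevents high gain from being hidden in the identifier.

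\textit{Definition 4:} An identifier has \textit{bounded gain} if, between samples, it supplies $\hat\Theta$ as a smooth function of $(t,\bz,\bx)$, and there are $T_{\rm s},L_0>0$ such that the following hold for continuous signals $\bc$ that start at $\bm0$ and stay in the unit ball:
\begin{enumerate}
\item $t_{k+1}-t_k>T_{\rm s}$ and $\|\hat\Theta\|\le L_0$.
\item If $\bc$ and $\bc'$ give the same record and filter state at time $\tau$, and $(\tau,\tau+T_{\rm s}]$ contains no sampling instant, then on this interval their values of $\hat\bt^{(j)}(t)$, $j\le n-1$, differ by at most $L_0\int_\tau^t\|\bc-\bc'\|$. For $j=n-1$, an additional term $L_0\|\bx(t)-\bx'(t)\|$ is allowed.
\end{enumerate}

\section{Composite Learning Design}\label{design}

The design requires the following structure.

\textit{Assumption 2:} The map $\bm f$ is fractional, and either its denominator $D$ has no zeros on $\R^n\times\Theta$ or $n=1$.

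An elementary fact will be used both here and in the necessity proof.

\textit{Lemma 1:} Let $\psi_1(s,a),\dots,\psi_M(s,a)$ be analytic in $a\in\R^d$ for each $s$. Suppose that the functions $\psi_j(\cdot,a)$ are linearly dependent for all $a$ in a somewhere dense set. Then they are dependent for every $a$, and $\sum_j\lambda_j(a)\psi_j(s,a)\equiv0$ for some analytic $\lambda_j$ that do not all vanish identically.

\begin{IEEEproof}
Every $M\times M$ determinant $\det[\psi_j(s_l,a)]$ vanishes identically in $a$, which proves the first claim. Take a minor of largest size, possibly empty, that is not identically zero. Border it with one more function and a variable point $s$, and expand the resulting zero determinant.
\end{IEEEproof}

Suppose first that $D$ has no zeros. For a candidate $\bt'\in\Theta$, define
\[
P_0:=D(\bx,\bt')^2,\qquad P_j:=x_jP_0\quad(1\le j\le n),\qquad
S_j:=\sum_{l=1}^n\frac{\partial P_j}{\partial x_l}\big(x_{l+1}+f_l(\bx_l,\bt')\big)\quad(0\le j\le n).
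\]
Each $\nabla P_j$ contains the factor $D$. Hence there are fixed finite vectors $\bm b(\bx)$ and $\bm q(\bc)$ of analytic functions whose entries span all $P_j$ and all $S_j$, respectively. Let $\bm a_j(\bt')$ stack coefficient vectors of $P_j$ and $S_j$. Introduce the filters
\begin{equation}\label{mem}
\dot{\bm\zeta}_1=-\bm\zeta_1+\bm b(\bx),\qquad
\dot{\bm\zeta}_2=-\bm\zeta_2+\bm q(\bc),\qquad
\dot\Psi=-\Psi+WW^T,\qquad
W:=\begin{bmatrix}\bm b(\bx)-\bm\zeta_1\\-\bm\zeta_2\end{bmatrix},
\end{equation}
with $\bm\zeta_1(0)=\bm b(\bx(0))$, $\bm\zeta_2(0)=\bm0$, and $\Psi(0)=0$. The prediction errors $r_j:=\bm a_j(\bt')^TW$ satisfy
\[
\dot r_j=-r_j+\nabla P_j\cdot\big(\bm f(\bx,\bt)-\bm f(\bx,\bt')\big),\qquad r_j(0)=0.
\]
For $j\ge1$, the vector $\nabla P_j-x_j\nabla P_0$ is $D^2$ times the $j$th unit vector. Therefore, for $k\ge1$,
\begin{equation}\label{test}
\Psi(t_k)\bm a_j(\bt')=\bm0\ \ (0\le j\le n)
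\quad\Longleftrightarrow\quad
\bm f(\bx(t),\bt')=\bm f(\bx(t),\bt)\ \text{ on }[0,t_k].
\end{equation}

Start from any $\hat\bt(0)\in\Theta$ and hold the estimate between samples. At $t_k$, keep it if it passes the test on the left of \eqref{test}. Otherwise replace it by any element of $\Theta$ that passes. The true parameter always passes; if the signal does not come from the plant and nothing passes, keep the estimate. Set
\begin{equation}\label{clock}
t_{k+1}:=t_k+1/M(\|\bx(t_k)\|+1),
\end{equation}
where $M(R)\ge1$ is a nondecreasing bound on $\|\dot\bx\|$ under \eqref{law}, valid for $\|\bx\|\le R$, constant $\bt,\hat\bt\in\Theta$, and admissible references.

If $n=1$ and $D$ may vanish, let $b_l$ be a basis of the space $V$ spanned by the $x$-factors of $D$ and $Df$. Lemma 1, applied to the functions $b_l$ and $fb_l$, gives for every $\bt'$ a nonzero $D_{\bt'}\in V$ with $D_{\bt'}f(\cdot,\bt')\in V$. Use it in place of $D(\cdot,\bt')$. If $x$ is not constant on $[0,t_k]$, then \eqref{test} still holds, since $D_{\bt'}$ has isolated zeros. Constancy of $x$ is detected by one more stable first-order filter driven by $(x-x(0))^2$. In that case use the test $f(x(0),\bt')=-u(t_k^-)$.

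\section{Theoretical Guarantees and Limitations}

\subsection{Parameter Convergence Results}

\textit{Theorem 1:} Under Assumptions 1 and 2, the scheme of Section \ref{design} is a bounded-gain identifier. Along every plant trajectory with $\bt\in\Theta$:
\begin{enumerate}
\item The estimate changes at most $\dim W$ times.
\item For $k\ge1$, any component of $\bt$ that is determined within $\Theta$ by the trajectory on $[0,t_k]$ is estimated exactly from $t_k$ onward. In particular, the identifier learns under IE.
\end{enumerate}

\begin{IEEEproof}
The filters are analytic and forward complete. Definition 4 follows from \eqref{clock} and the fact that the estimate is held in $\Theta$. The kernel of $\Psi(t)$ consists of the vectors orthogonal to $W$ on $[0,t]$, so it is nonincreasing. At each change of the estimate, some $\bm a_j(\hat\bt)$ has left this kernel, whose dimension therefore drops. In the modified scalar scheme there is at most one change while $x$ is constant and at most one afterward. The second claim follows from \eqref{test}.
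\end{IEEEproof}

The negative results concern the following plants.

\textit{Assumption 3:} The parameter splits as $\bt=(\bt_0,\bv)$, where $\bt_0$ may be empty. The block $\bv$ enters only the $i$th equation, through an additive term $h(\bx_i,\bv)$ with $h(\bm0,\cdot)=0$. One of the following holds:
\begin{itemize}
\item[(a)] $i=n$, and for each fixed $\bx_{n-1}$, the function $(x_n,\bv)\mapsto h$ is not fractional.
\item[(b)] There is a transcendental meromorphic function $g$, real and bounded on $\R$, such that each $c\,g(ax_i)$ with $a,c>0$ is a limit of functions $h(\cdot,\bv)$, locally uniformly with all derivatives.
\end{itemize}

In (b), $\bv$ ranges over its whole Euclidean space, regardless of $\Theta$. From now on $\bt_0$ is fixed, and it may be known to the identifier.

\textit{Remark 2:} If $h(x,\bv)$ is fractional, then for all $x$ outside a discrete set, the functions $h(x,\cdot)$ lie in one finitely generated field. The functions $e^{x\vartheta}$ of $\vartheta$ are algebraically independent for rationally independent values of $x$. Thus $e^{\vartheta x_n}-1$ satisfies (a), and so do $\sin\vartheta x_n$ and $\tanh\vartheta x_n$. Condition (b) holds for any fully connected network with biases, at least one hidden layer, and tanh, logistic, sine, or Gaussian activation, after its value at the origin is subtracted. One keeps a single neuron in each layer and lets all but one approximate the identity through $[g(b+\varepsilon x)-g(b)]/(\varepsilon g'(b))$.

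\textit{Theorem 2:} Let Assumptions 1 and 3 hold. Take any identifier in the sense of Definition 3, any maneuver $y^*$ of duration $T$, any $\delta>0$, and any nonempty open set $U$ of values of $\bv$. Then there are a nonempty open set $U'\subset U$ and, for each $\bv\in U'$, a continuous input such that:
\begin{enumerate}
\item The output is a maneuver of duration $T$ with $\|\jet y-\jet y^*\|\le\delta$.
\item The record, the filter state, and the estimate at every time $t\ge T$ are the same for all $\bv\in U'$.
\end{enumerate}
Hence the estimate converges to the true value for at most one $\bv\in U'$. If the plant admits IE, no identifier learns under IE.

To prove this, fix one filter $F$ and regard $\nu:=\dot u$ as the control. The point $p=(t,\bz,\bc)$ obeys
\[
\dot p=X_{\bv}+\nu Y,\qquad X_{\bv}:=X+h(\cdot,\bv)E,\qquad Y:=\partial_u,\qquad E:=\partial_{x_i}.
\]
Here $X:=\partial_t+F\cdot\partial_{\bz}+\sum_j(x_{j+1}+\varphi_j(\bx_j))\partial_{x_j}$, and $\varphi_j$ is $f_j$ with the term $h$ removed. Let $L(p)$ and $L_{\bv}(p)$ be the values at $p$ of the Lie algebras generated by $\{X,Y,E\}$ and $\{X_{\bv},Y\}$. Then $L_{\bv}(p)\subset L(p)$. Call $\bv$ \textit{regular at} $p$ if equality holds.

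\textit{Proposition 1:} Under Assumptions 1 and 3, for every filter and every point $p_0$, the parameters regular at $p_0$ form an open dense set.

This is proved in Section \ref{rank}. Two classical facts are also needed.
\begin{itemize}
\item \textit{Nagano's theorem} \cite{Nag}: each orbit of a family of analytic vector fields is an immersed analytic manifold whose tangent spaces are the values of the generated Lie algebra. In particular, the Lie rank is constant on an orbit.
\item \textit{Krener's lemma} \cite{Kre}: if a family has Lie rank $d$ at a point $p_0$ of a $d$-manifold, there are members $Z_1,\dots,Z_d$ and arbitrarily small positive times at which $\bm s\mapsto e^{s_dZ_d}\cdots e^{s_1Z_1}p_0$ has rank $d$.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem 2]
\textit{Step 1: One sampling interval.} Let $p_0$ have time $\tau$, let $\tau'>\tau$, and let $\bv^*$ be regular at $p_0$. Let $y_0$ be a polynomial such that $J_{\bv^*}(\jet y_0(\tau))$ is the $\bc$-component of $p_0$. We claim that all $\bv$ near $\bv^*$ can be steered from $p_0$ to one common point at time $\tau'$. This point has $\bc$-component $J_{\bv^*}(\jet y_0(\tau'))$, and $\jet y$ can be kept within any prescribed distance of $\jet y_0$.

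Let $O$ be the orbit of $\{X,Y,E\}$ through $p_0$. All fields $X_{\bv}$ are tangent to $O$, and the pair $X_{\bv^*}\pm Y$ has full Lie rank on $O$ at $p_0$. Krener's lemma gives a short sequence of controls $\nu=\pm1$ whose endpoint is a submersion into $O$ as a function of the durations $\bm s$, at some $\bm s^*$. After this sequence, $\jet y$ is close to $\jet y_0$. A small polynomial correction of $y_0$ therefore gives a smooth control $\bar\nu(t)$ that brings the $\bv^*$-plant to $J_{\bv^*}(\jet y_0(\tau'))$ at time $\tau'$.

Let $\mathcal E(\bm s,\bv)$ be the point reached at time $\tau'$ by applying the sequence with durations $\bm s$ and then $\bar\nu$. This is a smooth map into the hypersurface $O\cap\{t=\tau'\}$. Projection onto this hypersurface along a transversal flow is a submersion, so $\mathcal E(\cdot,\bv^*)$ is a submersion at $\bm s^*$. The implicit function theorem gives $\bm s(\bv)$ near $\bm s^*$ with $\mathcal E(\bm s(\bv),\bv)=\mathcal E(\bm s^*,\bv^*)$. Continuous dependence proves the claim.

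\textit{Step 2: Induction over samples.} Suppose that $t_k<T$ and that all parameters in an open set $U_k\ni\bv_k$ have been steered to time $t_k$ with a common record and with $\bc(t_k)=J_{\bv_k}(\jet y^*(t_k))$. This holds for $k=0$ with $U_0=U$. The identifier makes the same selections for all these parameters. They therefore share a filter, a point $p_0$, and a time $\tau':=\min\{t_{k+1},T\}$.

By Proposition 1, there is a parameter $\bv_{k+1}\in U_k$ that is regular at $p_0$ and arbitrarily close to $\bv_k$. Choose it so close that some polynomial $y_0$ satisfies
\[
J_{\bv_{k+1}}(\jet y_0(t_k))=\bc(t_k),\qquad\jet y_0(\tau')=\jet y^*(\tau'),\qquad\|\jet y_0-\jet y^*\|\le2^{-k-1}\delta\ \text{ on }[t_k,\tau'].
\]
Step 1 gives a neighborhood $U_{k+1}$ of $\bv_{k+1}$, with compact closure in $U_k$, whose elements reach a common point at $\tau'$ with $\|\jet y-\jet y^*\|\le2^{-k}\delta$.

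If $T$ were never reached, pick $\bv\in\bigcap_kU_k$. Its output, continued by $y^*$ after $\lim t_k$, would be of class $\mathcal C^n$. The sampling instants would then accumulate along a continuous signal, contrary to Definition 3. So $T$ is reached after finitely many steps, with $\bc(T)=\bm0$. Let $U'$ be the last neighborhood, and put $u=0$ afterward. All later measurements vanish, which proves 1) and 2).

Finally, if $y^*$ is of IE for an interior parameter, take $U$ near that parameter and $\delta$ small. All the constructed trajectories are then of IE.
\end{IEEEproof}

\subsection{Closed-Loop Tracking Results}

\textit{Theorem 3:} Consider \eqref{plant} under Assumption 1 and the law \eqref{law}, with any gains $k_j>0$ and any $c_{\rm r}>0$.
\begin{enumerate}
\item Under Assumption 2, use the identifier of Section \ref{design}. For every $\bt\in\Theta$, initial state, and admissible reference, the solution exists on $[0,\infty)$ and is bounded. There is a finite trajectory-dependent time $t^*$ such that
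\[
\|\bm e(t)\|\le e^{-(t-t^*)\min_jk_j}\|\bm e(t^*)\|,\qquad t\ge t^*.
\]
\item Under Assumption 3, take any bounded-gain identifier, any positive function $\rho(t)\to0$, and any nonempty open set $U$. There are $\bv\in U$ and an admissible reference for which the trajectory from $\bx(0)=\bm0$ is bounded and
\[
\limsup_{t\to\infty}\|\bm e(t)\|/\rho(t)=\infty.
\]
\end{enumerate}

\begin{IEEEproof}
1) By \eqref{clock}, $\bx$ moves by at most one in each sampling interval, so it cannot escape there. Let $t^*$ be the last time the estimate changes, or zero if it never does. All later tests are passed, so P3 gives $\dot{\bm e}=\Lambda\bm e$ after $t^*$. The decay follows from $\Lambda+\Lambda^T=-2\operatorname{diag}(k_j)$. By P1, $\bx$ is bounded. Hence $t_k\to\infty$, and $u$ and the filter states are bounded.

2) We may assume that $U$ is bounded.

\textit{Step 1: Small trajectories are closed-loop trajectories.} Given a trajectory from rest with continuous input, run the identifier along it and define $\yr$ as the zero-state solution of
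\begin{equation}\label{ref}
\Pi(d/dt)\yr=u-\alpha(\bx,\hat\Theta).
\end{equation}
By P2, the trajectory is the closed-loop solution for this reference. In the unit ball, $|\alpha|\le C\|\bx\|$. Since $\Pi$ is Hurwitz, there is $\delta_0\in(0,1)$ such that $\yr$ is admissible whenever $\sup\|\bc\|\le\delta_0$.

\textit{Step 2: Two plants with equal memory cannot both track well.} Let $\bv,\bv'\in U$ satisfy $h(\cdot,\bv)\ne h(\cdot,\bv')$. By analyticity, these functions differ at states arbitrarily near the origin. Choose a small polynomial $\bar y$ with $\jet\bar y(0)=\bm0$ such that they differ at the state given by $J_{\bv}(\jet\bar y(T_{\rm s}))$.

Suppose that both plants are at rest at a time $\tau$, after histories in the unit ball that give the same record and filter state. Suppose also that $(\tau,\tau+T_{\rm s}]$ contains no sampling instant. Apply the reference $\bar y(t-\tau)$ to both. By P2 and Gronwall's inequality, both trajectories satisfy $\|\bc\|\le C\max_{[0,T_{\rm s}]}\|\jet\bar y\|$ on this window. Fix $\bar y$ so small that each can be continued to rest with $\|\bc\|\le\delta_0/2$ throughout.

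We claim that one of the two errors reaches a level $\mu>0$ on the window, with $\mu$ independent of $\tau$. If both errors are at most $\mu$, then P1, P2, and Definition 4 give
\[
\|\bc(t)-\bc'(t)\|\le C\mu+C\int_\tau^t\|\bc-\bc'\|,
\]
and hence $\|\bc-\bc'\|\le C\mu$. If this occurred for a sequence $\mu\to0$, the Arzel\`a--Ascoli theorem would give a common uniform limit $\bar\bx$ of the time-shifted states, with $\bar x_1=\bar y$. The first $n-1$ equations of \eqref{plant}, in integral form, show that $\bar\bx$ is the state given by $J_{\bv}(\jet\bar y)$. Subtracting the $i$th equations of the two plants gives $h(\bar\bx_i,\bv)=h(\bar\bx_i,\bv')$ on $[0,T_{\rm s}]$. This contradicts the choice of $\bar y$.

\textit{Step 3: Iteration.} Suppose that all parameters in an open set $U_k$ are at rest at time $T_k$ with a common record and filter state, after trajectories bounded by $\delta_0$. Start with $U_1=U$ and $T_1=0$. Assumption 3 and analyticity provide a pair $\bv,\bv'\in U_k$ as in Step 2, and hence $\bar y$ and $\mu_k$.

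Remain at rest until a time $\tau\ge T_k+1$ whose window contains no sample. Definition 4 provides arbitrarily late such times. During rest, the solution of \eqref{ref} decays exponentially. Choose $\tau$ so late that this free response contributes less than $\mu_k/4$ to $\|\bm e\|$, and that $k\rho(t)\le\mu_k/2$ for $t\ge\tau$.

Take the parameter and trajectory from Step 2 whose error reaches $\mu_k$, and continue its output to a maneuver. On the window, its reference \eqref{ref} is $\bar y(t-\tau)$ plus the free response, so its actual error exceeds $3\mu_k/4$. Apply Theorem 2 to this maneuver, starting from time $\tau$. By Definition 4, \eqref{ref}, and P1, the error on the window depends continuously on $\bc$. We thus obtain an open set $U_{k+1}$, with closure in $U_k$, that satisfies the induction hypothesis. Each of its parameters has $\|\bm e(t)\|\ge\mu_k/2\ge k\rho(t)$ at some $t\ge\tau$. Any $\bv\in\bigcap_kU_k$, with the reference \eqref{ref}, proves the claim.
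\end{IEEEproof}

\textit{Corollary 1:} Let a plant satisfying Assumption 1 admit IE and belong to one of the following classes:
\begin{itemize}
\item[A)] $n=1$.
\item[B)] $f_j=\bm\phi_j(\bx_j)^T\bt_{\rm l}+c_jg_j(\bm w_j^T\bx_j)$, where $\bt_{\rm l}$, $c_j$, and $\bm w_j$ are separate unknowns, and each $g_j$ is meromorphic, real and bounded on $\R$, with $g_j(0)=0$.
\end{itemize}
Then the following are equivalent:
\begin{enumerate}
\item In class A, $f$ is fractional; in class B, every $g_j$ is rational.
\item Some identifier in the sense of Definition 3 learns under IE.
\item With some bounded-gain identifier, \eqref{law} makes $\bm e$ converge exponentially for every $\bt\in\Theta$, initial state, and admissible reference, with constants that may depend on the trajectory.
\end{enumerate}

\begin{IEEEproof}
In class B, bounded rational functions have reduced denominators without real zeros. Their product, evaluated at the arguments $\bm w_j^T\bx_j$, serves as $D$. So 1) implies Assumption 2 in both classes, and Theorems 1 and 3 give 2) and 3). If 1) fails, Assumption 3(a) holds in class A and Assumption 3(b) holds in class B. Theorem 2 then excludes 2), and Theorem 3 with $\rho=1/(1+t)$ excludes 3).
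\end{IEEEproof}

\subsection{Proof of Proposition 1}\label{rank}

The brackets at $p_0$ depend analytically on $\bv$, so it suffices to find one regular parameter.

\begin{IEEEproof}[Proof under Assumption 3(a)]
Suppose that no parameter is regular. The field
\[
Z:=[Y,X_{\bv}]=\partial_{x_n}+(\partial F/\partial u)\cdot\partial_{\bz}
\]
does not depend on $\bv$. Choose analytic flow-box coordinates $(s,\bm w)$ near $p_0$, with $s=x_n$ in an interval $\mathcal I$, $Z=\partial_s$, and $\bm w(p_0)=\bm0$. Then $\bx_{n-1}$ depends only on $\bm w$. Let $A(s,\bm w)$ and $B(s,\bm w)$ be the $\bm w$-components of $X$ and $E$, and let $h_0(s,\bv)$ be $h$ at $\bm w=\bm0$.

The orbit of $\{X_{\bv},Y\}$ through $p_0$ is invariant under $Z$. It therefore has an open piece $\mathcal I\times\Sigma$, where $\Sigma$ is an analytically embedded ball through $\bm0$. If $E$ were tangent to this piece, $X$ would be too, and $\bv$ would be regular. Hence there are an analytic function $\Phi(\bm w)$ vanishing on $\Sigma$ and an analytic arc $\bm w(\tau)$ in $\Sigma$, starting at $\bm0$, along which $\nabla\Phi\cdot B$ is not identically zero in $(s,\tau)$. Tangency of $X_{\bv}$ gives
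\[
\nabla\Phi\cdot A+h\,\nabla\Phi\cdot B=0.
\]
Let $\tau^l$ be the lowest power occurring in $\nabla\Phi\cdot B$. Comparing coefficients of $\tau^l$ yields a nonzero $D\in V_l$ with $h_0(\cdot,\bv)D\in V_l$. Here $V_l$ is spanned by the components of the $\bm w$-derivatives of $A$ and $B$ of order at most $l$, evaluated at $\bm w=\bm0$. This space is finite-dimensional and independent of $\bv$.

By Baire's theorem, one value of $l$ serves a somewhere dense set of parameters. For a basis $b_k$ of $V_l$, Lemma 1 gives
\[
h_0(s,\bv)\sum_k\lambda_k(\bv)b_k(s)=\sum_k\lambda_k'(\bv)b_k(s),\qquad s\in\mathcal I,
\]
with analytic coefficients. The sum on the left is not identically zero, since otherwise all coefficients would vanish. Let $a_k$ be a basis of the span of the functions $\lambda_k,\lambda_k'$. For $s$ in an open set, the functions $a_k$ and $h_0(s,\cdot)a_k$ are linearly dependent. Lemma 1, now with $s\in\R$ as the parameter, gives in the same way a separable denominator for $h_0$ on its whole domain. Thus $h_0$ is fractional, a contradiction.
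\end{IEEEproof}

For $i<n$, the brackets that move $x_i$ depend on the parameter, and the preceding argument fails. Instead we rescale the neuron and compare with a nilpotent model. Put $m:=n+1-i$. On $\R^{m+1}$ with coordinates $(\xi,\eta_1,\dots,\eta_m)$, define
\[
\mathcal S:=\sum_{j<m}\eta_{j+1}\partial_{\eta_j},\quad
\bar X:=\eta_1\partial_\xi+\mathcal S,\quad
\bar Y:=\partial_{\eta_m},\quad
\bar E:=\partial_\xi,\quad
\bar X_g:=\bar X+g(\xi)\bar E,
\]
with $g$ as in Assumption 3(b). Note that
\begin{equation}\label{comm}
[\partial_{\eta_j},\bar X_g]=\partial_{\eta_{j-1}}\quad(j\ge2),\qquad[\partial_{\eta_1},\bar X_g]=\partial_\xi.
\end{equation}

\textit{Lemma 2:} Let $P$ be analytic on an open box. If $\bar X_gP=a_X+ga_E$ and $\bar YP=a_Y$ for polynomials $a_X,a_Y,a_E$, then $\bar EP=a_E$ and $\bar XP=a_X$.

\begin{IEEEproof}
Put $Q:=P-\int_0^\xi a_E\,d\xi$. Then $S:=\bar X_gQ$ and $\partial_{\eta_m}Q$ are polynomials. It suffices to prove that $Q':=\partial_\xi Q$ vanishes.

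By \eqref{comm}, $\partial_{\eta_{j-1}}Q=\partial_{\eta_j}S-\bar X_g\partial_{\eta_j}Q$. Descending induction shows that all $\partial_{\eta_j}Q$, and hence $Q$, are polynomials in $\bm\eta$ with coefficients analytic in $\xi$. Splitting by degree in $\bm\eta$ gives
\begin{equation}\label{rec}
\eta_1Q_{k-1}'=-gQ_k'-\mathcal SQ_k+S_k,\qquad k\ge0,\qquad Q_{-1}=0.
\end{equation}
Suppose that $Q'\ne0$, and let $d$ be the largest index with $Q_d'\ne0$. Taking $k=d+1$ shows that $Q_d'$ is also polynomial in $\xi$. The recursion then continues every $Q_k$ along any complex path that starts at a fixed real point of the box and avoids the poles of $g$.

Consider such a path with endpoint $\xi^*$. Suppose that its length and the moduli of its points are at most $R\ge1$, and that $|g|\le G:=|g(\xi^*)|$ on it, where $G\ge1$. Measure polynomials in $\bm\eta$ by their coefficient norms, which multiplication by $\eta_1$ preserves. Induction in \eqref{rec}, with one integration per step, gives on the path
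\[
\|Q_{d-j}\|+\|Q_{d-j}'\|\le CR^CG^j\quad(j\ge0),\qquad
\|\eta_1^jQ_{d-j}'-(-g)^jQ_d'\|\le CR^CG^{j-1}\quad(j\ge1),
\]
where $C$ is independent of the path. Taking $j=d+1$ at the endpoint yields
\begin{equation}\label{growth}
\|Q_d'(\xi^*)\|\,|g(\xi^*)|\le CR^C.
\end{equation}

If $g$ has infinitely many poles, choose one at which the polynomial $Q_d'$ is nonzero. Approach it along a fixed path, stopping when $|g|$ first reaches $G$. Letting $G\to\infty$ contradicts \eqref{growth}.

If $g$ has finitely many poles, let $\xi^*$ maximize $|g|$ on a large circle. Reach $\xi^*$ by a fixed path to a fixed circle enclosing the poles, an arc of that circle, and a radial segment. By the maximum principle, this path qualifies whenever $|g(\xi^*)|$ is large enough. Since $\|Q_d'\|$ is bounded below near infinity, \eqref{growth} gives polynomial growth of $g$. Then $g$ is rational, again a contradiction.
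\end{IEEEproof}

Let $\mathfrak F$ be the free Lie algebra on $\mathsf X,\mathsf Y,\mathsf E$, graded by the weights $1,1,m+1$. For $K\ge m+1$, let $\mathfrak g$ be its quotient by the terms of weight greater than $K$. Let $\mathbb G$ be the simply connected group of $\mathfrak g$, and regard $\mathfrak g$ as its left-invariant fields.

Give $\xi$ weight $m+1$ and $\eta_j$ weight $m+1-j$. The affine fields $\bar X,\bar Y,\bar E$ lower weights by $1,1,m+1$, so their brackets of weight above $m+1$ vanish. They thus define a right action of $\mathbb G$ on $\R^{m+1}$, which is polynomial in exponential coordinates. Fix any $b_0\in\R^{m+1}$ and put $\pi(q):=b_0\cdot q$.

\textit{Lemma 3:} The fields $\mathsf X_g:=\mathsf X+g(\xi\circ\pi)\mathsf E$ and $\mathsf Y$ have full Lie rank at the identity of $\mathbb G$.

\begin{IEEEproof}
The elements $\mathsf E$ and $\operatorname{ad}_{\mathsf X}^j\mathsf Y$, $0\le j<m$, act as the coordinate translations up to sign. Exponentiating their linear combinations gives a polynomial section $\varsigma$ of $\pi$ with $\varsigma(b_0)=1$. Let $\mathbb H$ be the stabilizer of $b_0$, with Lie algebra $\mathfrak h$. The map $(q,b)\mapsto q\varsigma(b)$ identifies $\mathbb H\times\R^{m+1}$ with $\mathbb G$, so $\mathbb H$ is connected.

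Let $\Sigma$ be the orbit of $\{\mathsf X_g,\mathsf Y\}$ through $1$. By \eqref{comm}, $\pi|_\Sigma$ is a submersion. Put $\mathfrak k:=\mathfrak h\cap T_1\Sigma$. The flows of $\mathsf X_g$ and $\mathsf Y$ commute with left multiplication by $\mathbb H$. Hence the right-invariant field of an element of $\mathfrak k$ is tangent to $\Sigma$ everywhere. It follows that $\mathfrak k$ is a subalgebra and, by counting dimensions, that these fields span the kernel of $d(\pi|_\Sigma)$. It remains to show that $\mathfrak k=\mathfrak h$.

Suppose otherwise. A proper subalgebra of a nilpotent Lie algebra satisfies $\mathfrak k+[\mathfrak h,\mathfrak h]\ne\mathfrak h$. Choose a nonzero linear form $\ell$ on $\mathfrak h$ that vanishes on this sum, and define the polynomial
\[
\zeta(q):=\ell\big(\log(q\,\varsigma(\pi(q))^{-1})\big).
\]
The Baker--Campbell--Hausdorff formula gives $\zeta(q'q)=\ell(\log q')+\zeta(q)$ for $q'\in\mathbb H$. Therefore $\mathsf X\zeta$, $\mathsf Y\zeta$, and $\mathsf E\zeta$ are $\mathbb H$-invariant. They equal $a_X\circ\pi$, $a_Y\circ\pi$, and $a_E\circ\pi$ for polynomials $a_X,a_Y,a_E$.

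Since $\ell$ vanishes on $\mathfrak k$, the function $\zeta$ is locally constant on the fibers of $\pi|_\Sigma$. So $\zeta=P\circ\pi$ on $\Sigma$ near $1$, for an analytic $P$. Differentiating along $\mathsf X_g$ and $\mathsf Y$ gives the hypotheses of Lemma 2. By that lemma, $\zeta-P\circ\pi$ is annihilated by $\mathsf X,\mathsf Y,\mathsf E$ on a full neighborhood of $1$ in $\mathbb G$, and is constant there. Restricting to $\mathbb H$ gives $\ell=0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 1 under Assumption 3(b)]
Put
\[
h_\varepsilon:=\varepsilon^mg(x_i/\varepsilon^{m+1}),
\]
and let $L^\varepsilon(p)$ be the value of the Lie algebra generated by $X+h_\varepsilon E$ and $Y$. It suffices to show that $L^\varepsilon(p_0)=L(p_0)$ for one $\varepsilon>0$. This equality is witnessed by finitely many brackets, so it persists for every $h(\cdot,\bv)$ close enough to $h_\varepsilon$.

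\textit{Step 1: Moving to rest.} Choose a smooth control $\nu^*$ that steers the plant with $h=0$ from $p_0$ to $\bc=\bm0$ in unit time. Call its trajectory $\bc^*$. Since the filter is forward complete, this defines an endpoint $p^*$.

For the plant with $h_\varepsilon$, put $\xi_j:=(x_j-x_j^*)/\varepsilon^{n+2-j}$ for $1\le j\le n+1$. Apply $\nu=\nu^*-\bm\kappa^T\bm\xi$, where $\bm\kappa$ stabilizes the chain of $n+1$ integrators. The triangular structure gives
\[
\varepsilon\dot{\bm\xi}=A_0\bm\xi+g(x_i/\varepsilon^{m+1})\bm1_i+O(\varepsilon\|\bm\xi\|)
\]
as long as $\|\bc-\bc^*\|\le1$, where $A_0$ is Hurwitz and $\bm1_i$ is the $i$th unit vector. Initially $\bm\xi=\bm0$, and $g$ is bounded, so $\bm\xi$ is bounded uniformly for small $\varepsilon$. Thus $\bc\to\bc^*$ uniformly, and the endpoints satisfy $p_\varepsilon\to p^*$. Pass to a sequence $\varepsilon\to0$ along which the final values of $(\xi_i,\dots,\xi_{n+1})$ converge to some $b_0$. By Nagano's theorem,
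\begin{equation}\label{dims}
\dim L^\varepsilon(p_0)=\dim L^\varepsilon(p_\varepsilon),\qquad\dim L(p_0)=\dim L(p^*).
\end{equation}

\textit{Step 2: Rescaling.} Near $p^*$, use the coordinates $\xi_j=x_j/\varepsilon^{n+2-j}$. Then $\varepsilon Y=\partial_{\xi_{n+1}}$ and $\varepsilon^{m+1}E=\partial_{\xi_i}$. Since $\varphi_j$ depends only on $\bx_j$ and vanishes at the origin, the plant components of $\varepsilon X$ converge to $\sum_j\xi_{j+1}\partial_{\xi_j}$, locally uniformly with all derivatives. Moreover,
\[
\varepsilon(X+h_\varepsilon E)=\varepsilon X+g(\xi_i)\,\varepsilon^{m+1}E.
\]

Fix a homogeneous basis of $\mathfrak F$. For a basis element $B$, let $|B|$ be its weight, and let $B(p)$ be its value on the fields $X,Y,E$ at $p$. Choose $K\ge m+1$ so that the vectors $B(p^*)$ with $|B|\le K$ span $L(p^*)$. By the Leibniz rule, each iterated bracket of $\varepsilon(X+h_\varepsilon E)$ and $\varepsilon Y$ has a finite expansion
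\[
\sum_Bc_B(\varepsilon)\,\varepsilon^{|B|}B(p_\varepsilon)
\]
at $p_\varepsilon$. The coefficients $c_B(\varepsilon)$ are universal polynomials in the iterated derivatives of $g(\xi_i)$ along $\varepsilon X$, $\varepsilon Y$, and $\varepsilon^{m+1}E$. They converge to the coefficients of the same bracket of $\mathsf X_g$ and $\mathsf Y$ at the identity of $\mathbb G$.

By Lemma 3, finitely many brackets can be chosen whose limiting coefficients with $|B|\le K$ form an invertible matrix. Inverting this matrix for small $\varepsilon$ shows that $L^\varepsilon(p_\varepsilon)$ contains $\varepsilon^{|B|}B(p_\varepsilon)+O(\varepsilon^{K+1})$ for each $|B|\le K$. After division by $\varepsilon^{|B|}$, these vectors converge to a spanning set of $L(p^*)$. Hence $\dim L^\varepsilon(p_\varepsilon)\ge\dim L(p^*)$ for small $\varepsilon$ in the sequence, and \eqref{dims} completes the proof.
\end{IEEEproof}

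\section{Illustrative Examples}

\textit{Case 1: Friction in a mass-spring-damper system.} Replace the cubic damping in the example of \cite{SLWP} by a friction term:
\[
\dot x_1=x_2,\qquad\dot x_2=x_3-\theta_1x_2-\theta_2x_1-c\,g(ax_2),\qquad\dot x_3=u.
\]
Let $\Theta$ be any ball on which $a,c>0$. For $g=\tanh$, the Taylor coefficients of $f_2$ determine $\theta_2$, $\theta_1+ca$, $ca^3$, and $ca^5$, so the plant admits IE. Nevertheless, by Theorem 2, no identifier of Definition 3 learns under IE, even if $\theta_1$ and $\theta_2$ are known. By Theorem 3, no bounded-gain identifier guarantees a tracking rate under \eqref{law}. For $g(\xi)=3\xi/(3+\xi^2)$, which agrees with $\tanh\xi$ through fourth order, Theorems 1 and 3 give exact learning and exponential tracking.

\textit{Case 2: The role of Assumption 3.} Failure to be fractional does not by itself prevent learning when $n>1$. For $\dot x_1=x_2$ and $\dot x_2=u+e^{\vartheta x_1}-1$, started at rest, the energy balance is
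\[
\tfrac12x_2^2-\int_0^tx_2u\,d\tau=\int_0^{x_1}(e^{\vartheta s}-1)\,ds.
\]
One sample with $x_1\ne0$ determines $\vartheta$. This is why condition (a) concerns the dependence on $x_n$.

Likewise, condition (b) does not extend to all bounded analytic functions that are not rational. Take $\dot x_1=x_2+h$ and $\dot x_2=u$, with $h=cax_1/\sqrt D$ and $D=1+a^2x_1^2$. Then
\[
\frac d{dt}\Big(\int_0^{x_1}Dh\,ds-x_2\int_0^{x_1}D\,ds\Big)=c^2a^2x_1^2-(x_2^2+x_1u)-a^2\big(x_1^2x_2^2+\tfrac13x_1^3u\big).
\]
After any nonzero maneuver, three integrators give a nontrivial exact equation for $(a,c)$. No open set of parameters can then share their values.

\section{Conclusions}

For identifiers built from analytic filters and arbitrary sampled computation, IE does not suffice for exact learning of nonlinearly entering parameters. The precise requirement is fractional parameterization for first-order plants, and rational activation for the strict-feedback class of Corollary 1. The same conditions decide whether modular backstepping with a bounded-gain identifier can track all admissible references exponentially.

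The negative results concern exact convergence for arbitrary inputs and references. They do not exclude a small residual error, or a dedicated experiment whose input is known in advance. A criterion for all strict-feedback plants, which must account for balance laws like those of Case 2, is not obtained here. The extension to $\mathcal C^\infty$ filters is also left open.

\begin{thebibliography}{99}
\bibitem{CJ} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2010.
\bibitem{PY} Y. Pan and H. Yu, ``Composite learning from adaptive dynamic surface control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{SWWL} J. Shen, W. Wang, C. Wen, and J. L\"u, ``Composite learning adaptive control without excitation condition,'' arXiv:2408.01731, 2024.
\bibitem{KKK} I. Karafyllis, M. Kontorinaki, and M. Krstic, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.
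\bibitem{SLWP} T. Shi, S. Li, C. Wen, and Y. Pan, ``Composite learning control with modular backstepping and high-order tuners,'' arXiv:2401.10785, 2024.
\bibitem{KKKbook} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{WOBRY} L. Wang, R. Ortega, A. Bobtsov, J. G. Romero, and B. Yi, ``Identifiability implies robust, globally exponentially convergent on-line parameter estimation,'' \emph{Int. J. Control}, vol. 97, 2024.
\bibitem{ORA} R. Ortega, J. G. Romero, and S. Aranovskiy, ``A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor,'' arXiv:2205.00099, 2022.
\bibitem{OBCN} R. Ortega, A. Bobtsov, R. Costa-Castell\'o, and N. Nikolaev, ``Parameter estimation of two classes of nonlinear systems with non-separable nonlinear parameterizations,'' \emph{Automatica}, 2024.
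\bibitem{Bos} J. D. Bo\v skovi\'c, ``Adaptive control of a class of nonlinearly parameterized plants,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
\bibitem{CAK} C. Cao, A. M. Annaswamy, and A. Koji\'c, ``Parameter convergence in nonlinearly parameterized systems,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{Tyu} I. Y. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, ``Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{HPBD} R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon, ``System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach,'' arXiv:2505.10678, 2025.
\bibitem{Koo} B. O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Trans. Amer. Math. Soc.}, vol. 39, 1936.
\bibitem{HMS} M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, ``Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem,'' \emph{Syst. Control Lett.}, vol. 3, 1983.
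\bibitem{Nag} T. Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol. 18, 1966.
\bibitem{Kre} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{RS} L. P. Rothschild and E. M. Stein, ``Hypoelliptic differential operators and nilpotent groups,'' \emph{Acta Math.}, vol. 137, 1976.
\bibitem{Lev} A. Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol. 34, 1998.
\end{thebibliography}

\end{document}
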